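# A short proof of the spectral approximation ratio for binary constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Wang and Xing approximate the minimum of a quadratic form over $\{-1,1\}^n$ by solving a problem of rank at most $k$. For a positive definite form with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, they prove the worst case ratio $\lambda_n/\lambda_{k+1}$. We obtain this ratio from one termwise comparison of eigenvalues, with no intermediate error estimate. Their improved lower bound and additive error bound, valid for all real symmetric matrices, are proved in the same notation. An example shows that, for $1\le k\le n-2$, no better ratio depending only on $\lambda_{k+1}$ and $\lambda_n$ holds for this algorithm.

**Keywords** Binary quadratic programming · Spectral decomposition · Lower bound · Approximation ratio

## 1 Introduction

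For a real symmetric $n\times n$ matrix $Q$ with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, we study the problem

$$\gamma=\min_{x\in\{-1,1\}^n}x^TQx. \tag{QIP}$$

It contains Max-Cut and is therefore NP-hard, which motivates the search for lower bounds and for feasible points of guaranteed quality.

Allemand et al. [1] showed that the problem is polynomially solvable when $Q$ is negative semidefinite of fixed rank. Halikias et al. [4] used this case to construct lower bounds $\gamma_k$ for arbitrary $Q$, each given by a problem $(\mathcal P_k)$ of rank at most $k$. Other spectral bounds are due to Ben-Ameur and Neto [2].

Lu, Wang and Xing [5] made two further contributions. They improved $\gamma_k$ to $\gamma_k+d_k$, where $d_k$ is a Lagrangian bound for the discarded part of $Q$ [5, Theorem 4]. They also analysed an optimal solution $\tilde x$ of $(\mathcal P_k)$ as an approximate solution of (QIP). Their analysis gives an additive error bound [5, Lemma 6 and Theorem 6] and culminates in the ratio

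$$\frac{\tilde x^TQ\tilde x}{\gamma}\le\frac{\lambda_n}{\lambda_{k+1}}\qquad\text{for positive definite }Q \tag{1}$$

[5, Theorem 7], which we regard as their main theorem.

The only earlier proof of (1) that we know is the one in [5]. It bounds the additive error and then converts that bound into a relative one by estimating a quotient of two spectral sums. Related guarantees for spectral truncation in maximization problems are given by Papailiopoulos et al. [6] for sparse principal components and by Stevens et al. [7] for vectors of roots of unity. Those analyses also start from the additive loss.

We bypass the additive error. On binary vectors, the objective of $(\mathcal P_k)$ is the original form with its eigenvalues capped at $\lambda_{k+1}$. Capping divides each positive eigenvalue by at most $\lambda_n/\lambda_{k+1}$, and (1) follows. Comparing a quadratic form with a more tractable one is a standard device; see, for instance, the quadratic underestimators of Buchheim et al. [3]. Our contribution is to notice that such a comparison replaces the whole calculation behind (1). The bounds and the algorithm belong to [4,5]. Our proofs use the spectral theorem and no result from the references.

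Section 2 describes the capped form. Section 3 treats the improved lower bound, and Sect. 4 proves the approximation guarantees. The proof of (1) is independent of Sect. 3. Section 5 gives the worst case example.

## 2 Spectral decomposition

Write $Q=\sum_{i=1}^n\lambda_iv_iv_i^T$ with $v_1,\dots,v_n$ orthonormal, and let $k\in\{0,\dots,n-1\}$. The low rank problem of [4,5] is

$$\gamma_k=\min_{x\in\{-1,1\}^n}x^TP_kx+n\lambda_{k+1},\qquad P_k=\sum_{i=1}^k(\lambda_i-\lambda_{k+1})v_iv_i^T. \tag{$\mathcal P_k$}$$

Empty sums are zero. For $x\in\mathbb R^n$, put $z_i=v_i^Tx$ and define

$$f(x)=x^TQx=\sum_{i=1}^n\lambda_iz_i^2,\qquad g_k(x)=\sum_{i=1}^n\min\{\lambda_i,\lambda_{k+1}\}\,z_i^2. \tag{2}$$

A binary vector has $\sum_i z_i^2=n$, so

$$g_k(x)=\sum_{i=1}^k(\lambda_i-\lambda_{k+1})z_i^2+\lambda_{k+1}\sum_{i=1}^nz_i^2=x^TP_kx+n\lambda_{k+1}. \tag{3}$$

Thus $(\mathcal P_k)$ is the problem of minimizing $g_k$ over $\{-1,1\}^n$. The monotonicity of the bounds can now be read from the coefficients.

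**Theorem 1** [4] *For every real symmetric $Q$, we have $\gamma_0\le\gamma_1\le\cdots\le\gamma_{n-1}=\gamma$.*

*Proof* Each coefficient $\min\{\lambda_i,\lambda_{k+1}\}$ is nondecreasing in $k$ and equals $\lambda_i$ when $k=n-1$. Hence $g_0\le\cdots\le g_{n-1}=f$. Take minima over $\{-1,1\}^n$. □

## 3 Improved lower bounds

The argument in this section is that of [5] in condensed form, included for completeness. By (2), capping removes the nonnegative form

$$f(x)-g_k(x)=x^TR_kx,\qquad R_k=\sum_{i=k+2}^n(\lambda_i-\lambda_{k+1})v_iv_i^T\succeq0. \tag{4}$$

Its binary minimum and the corresponding Lagrangian dual value are

$$t_k=\min_{x\in\{-1,1\}^n}x^TR_kx,\qquad d_k=\sup_{\mu\in\mathbb R^n}\ \inf_{x\in\mathbb R^n}\Big\{x^TR_kx+\sum_{i=1}^n\mu_i(x_i^2-1)\Big\}.$$

**Theorem 2** [5, Theorem 4] *For every real symmetric $Q$,*

$$\gamma_k\le\gamma_k+d_k\le\gamma_k+t_k\le\gamma.$$

*Proof* Taking $\mu=0$ gives $d_k\ge0$, because $R_k\succeq0$. For every $\mu$, the multiplier terms vanish on binary vectors, so the infimum is at most $t_k$. Hence $d_k\le t_k$. Finally, (4) gives $f(x)\ge\gamma_k+t_k$ for every binary $x$. □

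## 4 Approximation algorithm

The algorithm of [5] returns an optimal solution $\tilde x$ of $(\mathcal P_k)$. Fix any such solution and put

$$V^k=f(\tilde x),\qquad \Delta_k=\tilde x^TR_k\tilde x-d_k.$$

We first record the additive guarantee.

**Theorem 3** [5, Lemma 6 and Theorem 6] *For every real symmetric $Q$,*

$$V^k-\gamma\le\Delta_k\le n(\lambda_n-\lambda_{k+1}).$$

*Proof* By (4), $\Delta_k=V^k-(\gamma_k+d_k)$, so Theorem 2 gives the first inequality. The second holds because $d_k\ge0$, $\|\tilde x\|^2=n$, and the largest eigenvalue of $R_k$ is $\lambda_n-\lambda_{k+1}$. □

We now prove the main theorem, using only Sect. 2.

**Theorem 4** *Let $Q$ be positive semidefinite with $\lambda_{k+1}>0$, and put $\rho=\lambda_n/\lambda_{k+1}$. Then*

$$V^k\le\rho\,\gamma_k\le\rho\,\gamma.$$

*In particular, if $Q$ is positive definite, then $\gamma>0$ and $V^k/\gamma\le\lambda_n/\lambda_{k+1}$.*

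*Proof* Since $\rho\ge1$ and $\lambda_i\ge0$, both $\rho\lambda_i$ and $\rho\lambda_{k+1}=\lambda_n$ are at least $\lambda_i$. Thus

$$\lambda_i\le\rho\min\{\lambda_i,\lambda_{k+1}\}\qquad(i=1,\dots,n). \tag{5}$$

By (2), $f\le\rho g_k$, and so $V^k=f(\tilde x)\le\rho g_k(\tilde x)=\rho\gamma_k\le\rho\gamma$. □

**Remark** Theorem 4 contains [5, Theorem 7] for every $k$ and every choice of $\tilde x$. The proof in [5] divides an additive error bound by $V^k$ and drops $k+1$ terms from the denominator. It then adds an auxiliary sum to both numerator and denominator and solves for $V^k/\gamma$. The reduced denominator can vanish, which is an easy but separate case. Inequality (5) replaces all these steps and needs no case distinction. The calculation in [5] can also be adapted to give the bound with $\gamma_k$, so the gain lies mainly in the proof.

Allowing a zero eigenvalue in Theorem 4 yields a version that is unaffected by adding a multiple of the identity to $Q$.

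**Corollary 1** *For every real symmetric $Q$ with $\lambda_{k+1}>\lambda_1$,*

$$V^k-n\lambda_1\le\frac{\lambda_n-\lambda_1}{\lambda_{k+1}-\lambda_1}\,(\gamma_k-n\lambda_1).$$

*Proof* Apply Theorem 4 to $Q-\lambda_1I$. This shift leaves $P_k$ and its minimizers unchanged, and subtracts $n\lambda_1$ from both $V^k$ and $\gamma_k$. □

## 5 Worst case example

The following family shows that the termwise comparison gives the correct constant.

**Example 1** Let $1\le k\le n-2$ and $0<c<a\le b$. Put $m=n-2$ and

$$u=\frac{1}{\sqrt m}(1,\dots,1,0,0)^T,\qquad w=\frac1{\sqrt2}(0,\dots,0,1,1)^T.$$

Since $k\le m$, there is an orthonormal basis with $v_1=u$ and $v_n=w$ in which $v_1,\dots,v_k$ are supported on the first $m$ coordinates. Define $Q$ by

$$\lambda_1=\cdots=\lambda_k=c,\qquad\lambda_{k+1}=\cdots=\lambda_{n-1}=a,\qquad\lambda_n=b.$$

For binary $x$, we have $\sum_{i\le k}z_i^2\le m$, and hence

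$$g_k(x)=na-(a-c)\sum_{i=1}^kz_i^2\ge mc+2a.$$

Equality holds whenever the first $m$ coordinates of $x$ equal $1$. Moreover, $f(x)=g_k(x)+(b-a)(w^Tx)^2$. The point $(1,\dots,1,-1)^T$ therefore gives $\gamma=\gamma_k=mc+2a$.

The point $\tilde x=(1,\dots,1)^T$ also solves $(\mathcal P_k)$, and it gives $V^k=mc+2b$. So Corollary 1 holds with equality, and

$$\frac{V^k}{\gamma}=\frac{mc+2b}{mc+2a}\longrightarrow\frac ba=\frac{\lambda_n}{\lambda_{k+1}}\qquad\text{as }c\to0^+.$$

For instance, $n=3$, $k=1$ and $(c,a,b)=(1,10,30)$ give

$$Q=\begin{bmatrix}1&0&0\\0&20&10\\0&10&20\end{bmatrix},\qquad\frac{V^1}{\gamma}=\frac{61}{21},\qquad\rho=3.$$

**Remark** A better rule for breaking ties would not improve the constant. Take $0<\varphi<\arctan\sqrt{2/m}$ and replace $v_1$ and $v_n$ by

$$v_1=u\cos\varphi+w\sin\varphi,\qquad v_n=-u\sin\varphi+w\cos\varphi,$$

keeping the eigenvalues fixed. For binary $x$, put $s=|u^Tx|\le\sqrt m$. Then $\sum_{i=2}^kz_i^2\le m-s^2$ and $|w^Tx|\le\sqrt2$, so

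$$\sum_{i=1}^kz_i^2\le h(s):=m-s^2+(s\cos\varphi+\sqrt2\sin\varphi)^2.$$

The derivative $h'(s)=2\sin\varphi\,(\sqrt2\cos\varphi-s\sin\varphi)$ is positive on $[0,\sqrt m]$. The sum therefore reaches its maximum $h(\sqrt m)$ exactly when $(u^Tx,w^Tx)=\pm(\sqrt m,\sqrt2)$. Thus $\pm(1,\dots,1)^T$ are the only solutions of $(\mathcal P_k)$. As $\varphi\to0^+$, continuity shows that $V^k$ and $\gamma$ tend to their values in Example 1.

## 6 Conclusions

The low rank problem of [4,5] minimizes the original quadratic form with its eigenvalues capped at $\lambda_{k+1}$. For positive definite $Q$, the approximation ratio of Lu, Wang and Xing then reduces to the scalar inequality (5). For $1\le k\le n-2$, it is the best ratio for their algorithm that depends only on $\lambda_{k+1}$ and $\lambda_n$, however ties are broken.
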